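\documentclass[review, 3p]{elsarticle}
\usepackage{amsmath,amssymb,times,hyperref}
\biboptions{authoryear}

\def\T{{\mathrm{\scriptscriptstyle T}}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\off}{off}
\DeclareMathOperator{\vol}{vol}
\newcommand{\eps}{\varepsilon}
\newcommand{\Tu}{\mathcal{T}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newproof{pf}{Proof}
\newproof{pot}{Proof of Theorem \ref{main}}

\begin{document}
\begin{frontmatter}

\title{When do multiplicative shrinkage priors recover the number of factors?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Multiplicative shrinkage priors are meant to delete the redundant columns of an overfitted factor model. For a fixed number of variables, this paper finds the sharp threshold below which the posterior does so. Above it, the true factors are spread over all columns or spurious factors are added. The multiplicative gamma process lies above the threshold for all hyperparameters and truncation levels. A conjugate modification lies below it and recovers the number of factors.
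\end{abstract}

\begin{keyword}
Factor analysis \sep Multiplicative gamma process \sep Overfitted model \sep Posterior asymptotics \sep Shrinkage prior.
\end{keyword}

\end{frontmatter}

\section{Introduction}
A common Bayesian response to an unknown model dimension is to fit too many components and let the prior remove the surplus. For mixtures this practice is supported by \citet{rou}. Redundant components are emptied if the Dirichlet parameter is below half the dimension of a component, and they keep non-negligible weight if it is above. In factor analysis the same task is given to increasing shrinkage priors, above all the multiplicative gamma process of \citet{bha}. \citet{dur} determined conditions under which this process shrinks a priori. He closed by pointing to the question of whether its posterior recovers the true dimension, in the manner of \citet{rou}.

The available results do not answer this question. \citet{bha} prove weak consistency for the covariance matrix, which says nothing about individual columns. \citet{ohn1} and \citet{ohn2} recover the number of factors in sparse high-dimensional models, using priors that set columns exactly to zero. \citet{ma} study the magnitude of the loadings when the number of factors is known. The closest theory is that of \citet{drton25}, who compute the learning coefficient \citep{wat} of an overfitted factor model. They assume a smooth, bounded and positive prior density, and a number of columns within the bound of \citet{led}. On the empirical side, \citet{leg} report that with $20$ variables and $5$ true factors the adaptive sampler for the multiplicative gamma process keeps about $19.7$ columns.

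This paper answers the question for a broad class of priors whose column variances are cumulative products of independent increments, with finitely or infinitely many columns. The outcome is decided by the smallest of three numbers. The first, $\alpha$, measures the mass of an increment near zero. The second, $\beta$, is half the number of surplus loadings orthogonal to the true ones. The third, $d$, is the number of degrees of freedom of the classical goodness-of-fit test of the true model. If $\alpha$ is smallest, exactly the redundant columns are deleted. If $\beta$ is smallest, the rank is learned but the true factors are shared among all columns. If $d$ is smallest, spurious factors are added until the rank is maximal. The multiplicative gamma process has $\alpha=\infty$, so no tuning makes it delete the redundant columns. One extra gamma variable per column repairs this.

\section{Multiplicative shrinkage priors and motivations}
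\label{sec2}
Suppose that $y_1,\ldots,y_n$ are independent $\mbox{N}_p(0,\Omega)$ vectors with $\Omega=\Lambda\Lambda^\T+\Sigma$. Here $\Sigma=\mbox{diag}(\sigma_1^2,\ldots,\sigma_p^2)$, and $\Lambda$ has $k\leq\infty$ columns $\lambda_h$. Throughout, $p$ is fixed, $n\to\infty$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A \emph{multiplicative shrinkage prior} $\Pi$ sets
\begin{equation}
\lambda_{jh}=\theta_h^{1/2}z_{jh},\qquad \theta_h=\prod_{l=1}^h\vartheta_l,
\label{prior}
\end{equation}
where all the variables $z_{jh}$, $\vartheta_l>0$ and $\sigma_j^2$ are independent and satisfy the following conditions.
\begin{itemize}
\item[(A1)] The $z_{jh}$ have a common density $g$ that is even, positive, continuous and nonincreasing on $[0,\infty)$. Each $\sigma_j^2$ has a bounded, positive and continuous density on $(0,\infty)$.
\item[(A2)] The increments $\vartheta_2,\vartheta_3,\ldots$ are identically distributed, and the \emph{index}
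\[
\alpha=\lim_{x\to0^+}\frac{\log\pr(\vartheta_2\leq x)}{\log x}\in(0,\infty]
\]
exists. Also $\E(\vartheta_1^{-a})<\infty$ for $0<a<\alpha$, as is automatic for $\vartheta_2$.
\item[(A3)] For some $s\in(0,1]$, the moments $\E(|z_{11}|^{2s})$, $\E(\vartheta_1^s)$ and $\E(\vartheta_2^s)$ are finite. If $k=\infty$, then $\E(\vartheta_2^s)<1$.
\end{itemize}
Condition (A3) gives $\E(\|\Lambda\|^{2s})<\infty$, so that $\Omega$ is well defined.

The multiplicative gamma process has Student $t$ variables $z_{jh}$, inverse gamma $\sigma_j^2$, $\vartheta_1\sim\mbox{Inv-Ga}(a_1,1)$ and $\vartheta_l\sim\mbox{Inv-Ga}(a_2,1)$ for $l\geq2$. For $k=\infty$, condition (A3) amounts to $\psi(a_2)>0$, with $\psi$ the digamma function. This holds for all $a_2\geq3/2$ and is assumed whenever $k=\infty$. Since $1/\vartheta_l$ has all moments, $\alpha=\infty$.

Proposition \ref{bvm} shows why the index deserves attention. With at least $p$ columns, the multiplicative gamma process achieves no dimension reduction in the limit, however few factors the true covariance matrix has. Let $S_n=n^{-1}\sum_{i=1}^n y_iy_i^\T$, and let $\prec$ denote the positive definite order.

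\begin{prop}
\label{bvm}
Consider the multiplicative gamma process with $p\leq k\leq\infty$, and data from $\mbox{\normalfont N}_p(0,\Omega^0)$ for any $\Omega^0\succ0$. The posterior law of $\{n^{1/2}(\Omega-S_n),\Sigma\}$ converges in total variation, in probability, to a product measure. The first factor is the centered Gaussian law with the covariance of $y_1y_1^\T$, as under an inverse Wishart prior. The second has a positive density on the set of all diagonal $\Sigma$ with $0\prec\Sigma\prec\Omega^0$, and is carried by this set. In particular $\Lambda\Lambda^\T$ has rank $p$ in the limit.
\end{prop}

\begin{pf}
If $X\in\Re^{p\times K}$ has density $\pi$ and $K\geq p$, then $XX^\T$ has a density proportional to
\begin{equation}
(\det L)^{(K-p-1)/2}\int\pi(L^{1/2}W)\,{\rm d}W,\qquad L\succ0,
\label{gram}
\end{equation}
where $W$ is uniform on the $p\times K$ matrices with orthonormal rows. Given $\theta=(\theta_h)$, the first $K$ columns of $\Lambda$ have a positive continuous density bounded by $g(0)^{pK}\prod_{h\leq K}\theta_h^{-p/2}$. This bound has finite expectation.

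For finite $k$, take $K=k$ in \eqref{gram} to obtain the prior density $f$ of $\Lambda\Lambda^\T$. For $k=\infty$, take $K=p+2$. The conditional density $f_\theta$ given by \eqref{gram}, extended by zero, is then continuous on all symmetric matrices, and $f(L)=\E\{f_\theta(L-L')\}$ with $L'=\sum_{h>K}\lambda_h\lambda_h^\T$. Here $\pr(L'\prec L)>0$ for $L\succ0$, because $L'$ is $\vartheta_1$ times an independent matrix. In both cases dominated convergence shows that $f$ is positive and continuous on $\{L\succ0\}$, with $f(L)\leq C(\det L)^{-1/2}$ on bounded subsets.

The joint prior density of $(\Omega,\Sigma)$ is $f(\Omega-\Sigma)\pi_\Sigma(\Sigma)$, where $\pi_\Sigma$ is the density of $\Sigma$. The determinant of $\Omega-\Sigma$ is the product of its $p$ Gaussian elimination pivots. The map from $(\sigma_1^2,\ldots,\sigma_p^2)$ to these pivots is triangular with Jacobian $\pm1$. Hence
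\[
\int_{0\prec\Sigma\prec\Omega}\det(\Omega-\Sigma)^{-3/4}\,{\rm d}\Sigma\leq\prod_{j=1}^p\int_0^{\Omega_{jj}}x^{-3/4}\,{\rm d}x .
\]
This gives uniform integrability, so $\Omega\mapsto f(\Omega-\cdot)\pi_\Sigma(\cdot)$ is continuous in $L^1$. The prior density of $\Omega$ is therefore positive and continuous, and the Bernstein--von Mises theorem \citep[Theorem 10.1]{vdv} applies to the unrestricted Gaussian model. The law of $\Sigma$ given $\Omega$ is not changed by the data, and it is continuous in total variation at $\Omega^0$. The result follows. \qed
\end{pf}

\section{Deletion, merging and saturation in the posterior}
\label{sec3}
Let the data now have covariance matrix $\Omega^0=\Lambda^0\Lambda^{0\T}+\Sigma^0$, where $\Lambda^0$ is $p\times r$, $1\leq r<\min(k,p)$, and $\Sigma^0\succ0$ is diagonal. Put
\begin{equation}
q=p-r,\qquad d=\frac{q(q-1)}{2}-r,\qquad m=\frac{p(p+1)}{2}-d,\qquad \beta=\frac{(k-r)q}{2}.
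\label{numbers}
\end{equation}
Assume $d\geq1$. This says that $r$ is strictly below the Ledermann bound, so that the $r$-factor model has dimension $m$ and positive codimension $d$. Write $\ell_1(X)\geq\ell_2(X)\geq\cdots$ for the eigenvalues of $XX^\T$. A statement holds \emph{a posteriori} if its posterior probability tends to one in probability.

\begin{thm}
\label{main}
Assume {\normalfont (A1)--(A3)} and let $\kappa=\min(\alpha,\beta,d)$. For Lebesgue almost every $\Lambda^0$ and every $\Sigma^0$,
\begin{equation}
\log\int\prod_{i=1}^n\frac{\mbox{\normalfont N}_p(y_i;0,\Omega)}{\mbox{\normalfont N}_p(y_i;0,\Omega^0)}\,{\rm d}\Pi=-\frac{m+\kappa}{2}\log n+o_P(\log n),
\label{evidence}
\end{equation}
and the following statements hold a posteriori for every $\eta>0$.
\begin{itemize}
\item[{\normalfont (i)}] {\normalfont Deletion.} If $\alpha<\min(\beta,d)$, then
\[
n^{-1/2-\eta}\leq\sum_{h>r}\|\lambda_h\|^2\leq n^{-1/2+\eta},\qquad \|\Lambda\Lambda^\T-\Lambda^0\Lambda^{0\T}\|\leq n^{-1/2+\eta}.
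\]
\item[{\normalfont (ii)}] If $\alpha>\min(\beta,d)$, then $\|\lambda_h\|^2\geq n^{-\eta}$ for each fixed column $h$. In addition:
\begin{itemize}
\item[{\normalfont (a)}] {\normalfont Merging.} If $\beta<d$, then $\|\Lambda\Lambda^\T-\Lambda^0\Lambda^{0\T}\|\leq n^{-1/2+\eta}$.
\item[{\normalfont (b)}] {\normalfont Saturation.} If $d<\beta$, then $\ell_{\min(k,p)}(\Lambda)\geq n^{-\eta}$.
\end{itemize}
\end{itemize}
\end{thm}

For the infinite factor model $\beta=\infty$, and the threshold is simply $\alpha=d$. For $\alpha=\infty$ and finite $k$, the prior density is bounded and positive, so $(m+\kappa)/2$ is the usual learning coefficient. When $k$ is within the Ledermann bound it equals $\{p(k+2)+r(p-k+1)\}/4$, in agreement with Theorem 1.1 of \citet{drton25}, which has a finer remainder. No novelty is claimed for the learning coefficient of such priors.

The three numbers are the costs of three ways of bringing $\Omega$ within $\eps$ of the $r$-factor model. One increment can be of order $\eps$, which has prior probability about $\eps^\alpha$. All columns can lie within $\eps^{1/2}$ of an $r$-dimensional space, which has probability about $\eps^\beta$. Or $\Lambda\Lambda^\T$ can absorb part of $\Sigma^0$ through spurious factors \citep{tum,fru}, which has probability about $\eps^d$. The difficulty is to exclude all other ways, including those in which the columns and the eigenvalues take many different scales.

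The first step concerns the geometry of the model. Let $\off(M)$ be the matrix $M$ with its diagonal set to zero, and put $d_j=\max\{0,j(j-1)/2-r\}$. Then $d=d_q$, and $d\geq1$ implies $q\geq3$ and $d_{q-1}<d$. For $\Gamma\in\Re^{p\times r}$ let $N(\Gamma)$ be the space of symmetric matrices $A$ with zero diagonal and $A\Gamma=0$. Among symmetric matrices with zero diagonal, it is the orthogonal complement of the image of the differential of $\Gamma\mapsto\off(\Gamma\Gamma^\T)$. Let $N_J(\Gamma)$ consist of the $A\in N(\Gamma)$ that vanish outside $J\times J$. By Theorem 2 of \citet{drton07}, the $r$-factor model for $r+j$ variables has codimension $d_j$. Hence $\dim N(\Gamma)\geq d$ for every $\Gamma$, and for almost every $\Gamma$
\begin{equation}
\mbox{any $r$ rows of $\Gamma$ are linearly independent, and } \dim N_J(\Gamma)=d_{|J|-r}\mbox{ whenever }|J|\geq r.
\label{generic}
\end{equation}
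Below, $c$ and $C$ are positive constants that may change from line to line, $e_j$ are the coordinate vectors, and $|D|$ is the entrywise absolute value of $D$. The facts used about semialgebraic sets are in \citet{bcr}. The uniqueness contained in part (b) of the next lemma is due to \citet{bek}.

\begin{lem}
\label{geom}
Almost every $\Lambda^0$ satisfies \eqref{generic} and has the following properties.
\begin{itemize}
\item[{\normalfont (a)}] There is $c>0$ such that $\tr(ADA)\geq c\tr(A|D|A)$ for all $\Gamma$ near $\Lambda^0$, all $A\in N(\Gamma)$, and all diagonal $D$ whose quadratic form is nonnegative on $\ker\Gamma^\T$.
\item[{\normalfont (b)}] On every bounded set of positive semidefinite matrices $L$ of rank at most $r$, $\|L-\Lambda^0\Lambda^{0\T}\|\leq C\|\off(L-\Lambda^0\Lambda^{0\T})\|$.
\end{itemize}
\end{lem}

\begin{pf}
A semialgebraic set $\mathcal S$ of pairs $(\Gamma,x)$ is a finite union of smooth manifolds. Sard's theorem, applied to their projections on $\Gamma$, gives the following lifting property for almost every $\Gamma$. Through each $(\Gamma,x)\in\mathcal S$ passes a smooth curve in $\mathcal S$ with any prescribed velocity $\dot\Gamma$.

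We first show that, for almost every $\Gamma$ and all diagonal $D$,
\begin{equation}
A\in N(\Gamma),\quad \mbox{range}(DA)\subseteq\mbox{range}(\Gamma)\quad\Longrightarrow\quad DA=0.
\label{rigid}
\end{equation}
Let $\mathcal V=\{v:\Gamma^\T v=0,\ Dv\in\mbox{range}(\Gamma)\}$. Apply the lifting property to each of the sets of pairs $(\Gamma,D)$ on which $\Gamma$ has rank $r$ and $\dim\mathcal V$ is constant. Along a lifted curve, $\mathcal V$ has a smooth basis matrix $V$, with $V^\T\Gamma=0$ and $V^\T DV=0$. At the base point write $DV=\Gamma B$ and $A=VHV^\T$ with $H$ symmetric. Differentiating $\tr(HV^\T DV)=0$ with $H$ fixed gives
\[
0=\tr(\dot DA)+2\tr(H\dot V^\T\Gamma B)=-2\tr(BHV^\T\dot\Gamma),
\]
since $A$ has zero diagonal. As $\dot\Gamma$ is arbitrary, $BHV^\T=0$ and so $DA=0$. We may thus assume \eqref{rigid} for every submatrix of $\Lambda^0$ formed by more than $r$ rows.

For (a), let $D_-$ be the negative part of $D$. Since $\tr(A|D|A)\leq\tr(ADA)+2\|D_-\|\|A\|^2$, it suffices to prove $\tr(ADA)\geq c\|D_-\|\|A\|^2$. The left side is nonnegative. If the inequality failed, there would be a sequence of admissible triples $(\Gamma,D,A)$ along which $\Gamma\to\Lambda^0$, $\|D_-\|=\|A\|=1$ and $\sum_jD_{jj}\|Ae_j\|^2\to0$. Pass to a subsequence on which $A\to A^*$ and $D_{jj}\to D^*_{jj}\in[-1,\infty]$, and let $J=\{j:D^*_{jj}<\infty\}$. Then $A^*e_j=0$ for $j\notin J$. So $A^*$ is a nonzero element of $N_J(\Lambda^0)$, and by \eqref{generic} it has more than $r$ nonzero rows.

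Restrict all matrices to the indices in $J$. The restricted $\Lambda^0$ has rank $r$, so the form $D^*$ is nonnegative on $\ker\Lambda^{0\T}$ by continuity. The columns of $A^*$ lie in this kernel and $\tr(A^*D^*A^*)\leq0$. They are therefore null vectors of a nonnegative form, which means that $\mbox{range}(D^*A^*)\subseteq\mbox{range}(\Lambda^0)$. By \eqref{rigid}, $D^*A^*=0$, so $D^*$ has more than $r$ zero diagonal entries. It also has a negative entry $D^*_{jj}$. By \eqref{generic} some $v\in\ker\Lambda^{0\T}$ has $v_j=1$ and is otherwise supported on $r$ of the zero entries. Then $v^\T D^*v<0$, a contradiction.

For (b), apply the lifting property to the pairs $(\Gamma,\Gamma')$ of $p\times r$ matrices with $\off(\Gamma\Gamma^\T)=\off(\Gamma'\Gamma'^\T)$. If $(\Lambda^0,\Gamma')$ is such a pair, it gives $N(\Gamma')\subseteq N(\Lambda^0)$, and equality follows from $\dim N(\Gamma')\geq d$. The diagonal matrix $D=\Gamma'\Gamma'^\T-\Lambda^0\Lambda^{0\T}$ then satisfies $AD=0$ for all $A\in N(\Lambda^0)$. An entry $D_{jj}\neq0$ would force $Ae_j=0$ for all such $A$, contradicting $d_{q-1}<d$. So $D=0$. Finally, the matrices of rank $r$ near $\Lambda^0\Lambda^{0\T}$ form a manifold of dimension $m-p$, on which $\off$ has rank $p(p-1)/2-d=m-p$. This proves (b) near $\Lambda^0\Lambda^{0\T}$, and uniqueness and compactness prove it elsewhere. \qed
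\end{pf}

The next lemma collects three volume estimates. Its first part replaces unequal column scales and heavy-tailed loadings by uniform laws on small cubes. For a cube $Q$ write $\vol_Q(B)=\vol(B\cap Q)/\vol(Q)$.

\begin{lem}
\label{tools}
Let $Q$ range over the cubes of side $t^{1/2}$ in $\Re^{p\times K}$, with $K$ finite.
\begin{itemize}
\item[{\normalfont (a)}] If $X$ consists of $K$ columns of $\Lambda$, all with $\theta_h\geq t$, then $\pr(X\in B\mid\theta)\leq C\sup_Q\vol_Q(B)$.
\item[{\normalfont (b)}] $\vol_Q\{X:\ell_{\min(p,K)}(X)\leq x\}\leq C(x/t)^{(|K-p|+1)/2}$.
\item[{\normalfont (c)}] Let $F$ belong to a fixed semialgebraic family of smooth maps on open sets. The points of a unit cube at which $\|F\|\leq\eps$, and at which the $j$ largest singular values of ${\rm d}F$ have product at least $P$, have volume at most $C\eps^j/P$.
\end{itemize}
\end{lem}

\begin{pf}
For (a), divide $\Re$ into intervals of length $t^{1/2}$ with an endpoint at zero. By monotonicity, the upper Riemann sum of the density of $\theta_h^{1/2}z_{jh}$ is at most $1+2g(0)$. Take products over the entries. For (b) with $K\geq p$, some row lies within $(px)^{1/2}$ of the span of the others, which has codimension at least $K-p+1$. For $K<p$ use columns. For (c), some $j\times j$ minor of ${\rm d}F$ is at least $cP$ in absolute value. Split the set according to this minor and fix the coordinates not involved in it. Under the resulting map of $j$ variables, the number of isolated preimages of a point is bounded uniformly over the family. The area formula gives the claim. \qed
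\end{pf}

Fix a matrix with the properties in Lemma \ref{geom}, a sufficiently small closed ball $U$ around it, and $M>0$. For matrices with $p$ rows and any number of columns, define the tube
\[
\Tu_\eps=\{X:\|X\|\leq M,\ \|\off(XX^\T-\Gamma\Gamma^\T)\|\leq\eps\mbox{ for some }\Gamma\in U\}.
\]
The main estimate bounds the volume of the tube for every profile of eigenvalues, uniformly in the size and position of the cube.

\begin{lem}
\label{tube}
Let $r<K<\infty$, $\bar k=\min(K,p)$, $t\leq1$ and $b_1\geq\cdots\geq b_{\bar k}>0$. Put $\rho_i=\min(b_i,t)^{1/2}$. For small $\eps$ and every cube $Q\subset\Re^{p\times K}$ of side $t^{1/2}$,
\begin{multline}
\vol_Q\{X\in\Tu_\eps:b_i/2<\ell_i(X)\leq b_i\mbox{ for all }i\leq\bar k\}\\
\leq C\prod_{i=r+1}^{\bar k}\Big(\frac{\rho_i^2}{t}\Big)^{(K+p-2i+1)/2}\min\Big(1,\frac{\eps}{\rho_ib_i^{1/2}}\Big)^{d_{p-i+1}-d_{p-i}},
\label{product}
\end{multline}
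where $C$ does not depend on $\eps$, $t$, $b$ or $Q$.
\end{lem}

\begin{pf}
The map $\Gamma\mapsto\off(\Gamma\Gamma^\T)$ has constant rank $m-p$ near $U$. So there is a smooth semialgebraic submersion $w$ into $\Re^d$, defined near the image of $U$, that vanishes on this image. On the tube, $\|w\{\off(XX^\T)\}\|\leq C\eps$. For $\xi\in\Re^d$ let $A_\xi$ be the gradient of $\xi^\T w$, a symmetric matrix with zero diagonal. Then $\|A_\xi\|\asymp\|\xi\|$, and at $\off(\Gamma\Gamma^\T)$ these gradients fill $N(\Gamma)$.

\emph{Size of the gradient.} We claim that if $X\in\Tu_\eps$, $i>r$ and $\ell_i(X)\geq C\eps$, then
\begin{equation}
\|A_\xi X\|^2\geq c\,\ell_i(X)\|\xi\|^2\quad\mbox{on a subspace of dimension }d-d_{p-i},
\label{gradient}
\end{equation}
with $A_\xi$ evaluated at $\off(XX^\T)$. There are $\Gamma\in U$ and a diagonal $D$ with $XX^\T\preceq\Gamma\Gamma^\T+D\preceq XX^\T+2\eps \mbox{I}_p$. The form $D$ is nonnegative on $\ker\Gamma^\T$. By Weyl's inequality, $D_{jj}\geq\ell_i(X)$ on a set $S$ of $i-r$ indices. For $A\in N(\Gamma)$, Lemma \ref{geom}(a) gives
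\[
\|AX\|^2+2\eps\|A\|^2\geq\tr(ADA)\geq c\,\ell_i(X)\sum_{j\in S}\|Ae_j\|^2 .
\]
At the center of $U$, the map $\xi\mapsto(A_\xi e_j)_{j\in S}$ has rank $d-d_{p-i}$ by \eqref{generic}. It is bounded below on a subspace of this dimension, and it remains so throughout $U$. Moving from $\off(\Gamma\Gamma^\T)$ to $\off(XX^\T)$ changes $A_\xi$ by $O(\eps\|\xi\|)$. This proves \eqref{gradient}.

\emph{Triangular coordinates.} At the cost of a factor $p!$, assume that each row of $X$ is, among the remaining rows, farthest from the span of its predecessors. Write $X=GW$, where $W$ is $\bar k\times K$ with orthonormal rows, and $G$ is $p\times\bar k$ and lower triangular with positive diagonal. Lebesgue measure becomes a constant times $\prod_iG_{ii}^{K-i}\,{\rm d}G\,{\rm d}W$. The ordering of the rows gives $|G_{ji}|\leq G_{ii}$ and $G_{11}\geq G_{22}\geq\cdots$. Divide each column of $G$ by its diagonal entry, and append coordinate vectors to obtain a unit lower triangular $p\times p$ matrix $\hat G$. Both $\hat G$ and its inverse are bounded. Hence $G_{ii}^2\asymp\ell_i(X)\asymp b_i$.

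Fix $W$, and let $\mathcal X_W$ be the set of $G$ for which $GW$ lies in $Q$, has its rows so ordered, and belongs to the set in \eqref{product}. It has diameter $O(t^{1/2})$. If nonempty, it is therefore contained in a box $\mathcal B_W$ whose sides in column $i$ are of order $\rho_i$, and on which $|G_{ji}|\leq Cb_i^{1/2}$ and $G_{ii}\asymp b_i^{1/2}$ still hold.

\emph{Fraction of the box in the tube.} Rescale $\mathcal B_W$ to a unit cube and consider $F(G)=w\{\off(GG^\T)\}$. At a point of $\mathcal X_W$, the squared norm of the gradient of $\xi^\T F$ is of the order of the left side of
\begin{equation}
\sum_i\rho_i^2\sum_{j\geq i}(A_\xi G)_{ji}^2\geq c\sum_i\rho_i^2\|A_\xi Ge_i\|^2 .
\label{lower}
\end{equation}
To check \eqref{lower}, let $H=\hat G^\T A_\xi\hat G$. For $j\geq i$, the entry $H_{ji}$ is a bounded combination of the $(A_\xi\hat G)_{li}$ with $l\geq i$. For $j<i$, the entry $H_{ji}=H_{ij}$ is controlled in the same way by column $j$, whose weight $\rho_j^2b_j$ is at least $\rho_i^2b_i$. Since $\|A_\xi Ge_i\|^2\asymp b_i\|He_i\|^2$, the inequality follows.

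Take $\xi$ in the subspace of \eqref{gradient}, so that $\|A_\xi G\|^2\geq cb_i\|\xi\|^2$. For a small constant $c'$, the columns $l$ with $b_l\leq c'b_i$ carry at most half of this quantity. The others have $\rho_l^2\geq c'\rho_i^2$. By \eqref{lower}, the rescaled ${\rm d}F$ has at least $d-d_{p-i}$ singular values above $c\rho_ib_i^{1/2}$. This holds for every $i>r$ with $\rho_ib_i^{1/2}\geq C\eps$, since $b_i\geq\rho_ib_i^{1/2}$. For the remaining $i$, the minima in \eqref{product} are bounded below. Lemma \ref{tools}(c) now shows that $\mathcal X_W$ occupies a fraction of $\mathcal B_W$ that is at most $C$ times the product of the factors involving $\eps$ in \eqref{product}.

\emph{Volume of the boxes.} The Jacobian $\prod_iG_{ii}^{K-i}$ varies by a bounded factor on $\mathcal B_W$. So it remains to bound the volume of the set of all $X=GW$ with $G\in\mathcal B_W$. Such an $X$ lies within $Ct^{1/2}$ of $Q$. For $i\leq\min(j,\bar k)$, its $j$th row lies within $Cb_i^{1/2}$ of the span of the first $i-1$ rows. Integrate row by row, in the Gram--Schmidt frame of the preceding rows. For $i<j$, the $i$th coordinate of row $j$ is confined to an interval of length $C\rho_i$. If $j\leq\bar k$, the other $K-j+1$ coordinates are confined to a ball of radius $C\rho_j$. The volume is thus at most $C\prod_{i\leq\bar k}\rho_i^{K+p-2i+1}$. These exponents sum to $pK$. Dividing by $\vol(Q)=t^{pK/2}$ and dropping the factors with $i\leq r$ gives \eqref{product}. \qed
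\end{pf}

For $\eps\leq t$ the bound has a more convenient form. Let $r(u)=\max(r,\#\{i:b_i>u\})$ be the rank seen at scale $u$. Since $\rho_ib_i^{1/2}\geq\rho_i^2$, taking logarithms and summing the telescoping exponents shows that the right side of \eqref{product} is at most
\begin{equation}
C\exp\Big[-\int_\eps^t\varphi\{r(u)\}\frac{{\rm d}u}{u}\Big],\qquad \varphi(i)=d-d_{p-i}+\frac{(K-i)(p-i)}{2},\quad r\leq i\leq\bar k.
\label{levels}
\end{equation}
Take $K=k$, so that $\varphi(r)=\beta$. If $d_{p-i}=0$, then $\varphi(i)\geq d$, with equality only at $i=\bar k$. If $d_{p-i}>0$, then $\varphi(i)=d+r-(p-i)(p-k-1)/2$. This exceeds $d$ when $k\geq p-1$, and it increases strictly with $i$ when $k<p-1$. As $2\varphi$ is integer valued, we obtain $\varphi\geq\min(\beta,d)$ and
\begin{equation}
\varphi(i)\geq\beta+\tfrac12\ \mbox{ if }\beta<d\mbox{ and }i>r,\qquad\quad \varphi(i)\geq d+\tfrac12\ \mbox{ if }d<\beta\mbox{ and }i<\bar k.
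\label{gap}
\end{equation}

\begin{pot}
\emph{Step 1: lower bound on the prior mass.} We show that, if $\Lambda^0$ satisfies \eqref{generic},
\begin{equation}
\pr(\|\Omega-\Omega^0\|\leq\eps)\geq\eps^{m+\kappa+o(1)}.
\label{mass}
\end{equation}
For finite $K\geq r$, the matrices $X\in\Re^{p\times K}$ with $\|XX^\T-\Lambda^0\Lambda^{0\T}\|\leq C\eps$ have volume at least $c\eps^{m-p+(K-r)q/2}$. Indeed, matching the Gram matrix of the first $r$ rows within $\eps$ leaves volume of order $\eps^{r(r+1)/2}$. Each of the other $q$ rows may then differ from the appropriate combination of these by $\eps$ inside their span, and by $\eps^{1/2}$ orthogonally to it. Matching $\Sigma^0$ costs $\eps^p$. For finite $k$, the choice $K=k$ gives the lower bound $c\eps^{m+\beta}$. For finite $\alpha$, take $K=r$, keep $\theta_1,\ldots,\theta_r$ in a compact subset of $(0,\infty)$, and impose the independent events $\vartheta_{r+1}\leq\eps$ and $\sum_{h>r}\|\lambda_h\|^2/\theta_{r+1}\leq C$. This gives $\eps^{m+\alpha+o(1)}$.

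It remains to obtain $c\eps^{m+d}$ when $d<\beta$. If $k<p$, then $q(p-k-1)/2<r$, so $d_{p-k}=0$. Append to $\Lambda^0$ the columns $(\Sigma^0_{jj}/2)^{1/2}e_j$ for $j\leq k-r$, and halve the corresponding entries of $\Sigma^0$. This leaves $\Omega^0$ unchanged. At this point the cokernel of the differential of $(\Lambda,\Sigma)\mapsto\Omega$ is $N_J(\Lambda^0)$ with $|J|=p-k+r$, which is zero. So the map is a submersion and the bound follows. If $k\geq p$, choose a finite $K$ with $p\leq K\leq k$ such that, with positive probability, $L'=\sum_{h>K}\lambda_h\lambda_h^\T\prec\Sigma^0/4$, $\Sigma\prec\Sigma^0/4$, and $\theta_1,\ldots,\theta_K$ lie in a compact subset of $(0,\infty)$. On this event \eqref{gram} bounds the conditional density of $\Omega$ from below near $\Omega^0$. This proves \eqref{mass}.

\emph{Step 2: from tubes to the posterior.} Let $B_\eps$ be events determined by $(\Lambda,\theta)$ such that $\pr(B_\eps,\Lambda\in\Tu_\eps)=O(\eps^\gamma)$. The preimage in $U$ of any $\eps$-ball under $\Gamma\mapsto\off(\Gamma\Gamma^\T)$ has volume $O(\eps^{m-p})$. Hence
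\[
\int_U\pr\{B_\eps,\ \|\Lambda\|\leq M,\ \|\off(\Lambda\Lambda^\T-\Gamma\Gamma^\T)\|\leq\eps\}\,{\rm d}\Gamma=O(\eps^{m-p+\gamma}).
\]
By the Markov inequality and the Borel--Cantelli lemma, for almost every $\Gamma\in U$ the integrand is at most $\eps^{m-p+\gamma-o(1)}$ as $\eps\to0$ along powers of two. Given $(\Lambda,\theta)$, matching the diagonal of $\Omega^0$ has probability $O(\eps^p)$. Thus, for almost every $\Lambda^0\in U$ and all $\Sigma^0$ with $\tr(\Omega^0)<M^2$,
\begin{equation}
\pr(B_\eps,\ \|\Omega-\Omega^0\|\leq\eps)\leq\eps^{m+\gamma-o(1)}.
\label{ball}
\end{equation}
Countably many choices of $U$, $M$ and $B_\eps$ will suffice, so the exceptional $\Lambda^0$ form a null set.

Let $\eps_n\asymp n^{-1/2}\log n$ be a power of two. The Gaussian likelihood is maximized at $S_n=\Omega^0+O_P(n^{-1/2})$. The likelihood ratio in \eqref{evidence} is therefore $O_P(1)$ uniformly, and its reciprocal is $O_P(1)$ on $\|\Omega-\Omega^0\|\leq n^{-1/2}$. With probability tending to one, it is at most $\exp(-c\log^2n)$ on $\|\Omega-\Omega^0\|>\eps_n$. By \eqref{mass}, $\|\Omega-\Omega^0\|\leq\eps_n$ a posteriori. By \eqref{mass} and \eqref{ball}, formula \eqref{evidence} follows once $\pr(\Lambda\in\Tu_\eps)\leq\eps^{\kappa-o(1)}$ is known.

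Call $B_\eps$ \emph{negligible} if one can take $\gamma>\kappa$. The complement of $B_{\eps_n}$ then holds a posteriori. Fix $\eta\in(0,1/2)$. If $\|\Omega-\Omega^0\|\leq\eps$ and $\ell_{r+1}(\Lambda)\leq\eps^{1-\eta}$, then Lemma \ref{geom}(b), applied to the best rank $r$ approximation of $\Lambda\Lambda^\T$, gives $\|\Lambda\Lambda^\T-\Lambda^0\Lambda^{0\T}\|\leq C\eps^{1-\eta}$. So it suffices to show that the following events are negligible:
\begin{align*}
\mbox{(i)}&\quad \|\lambda_{r+1}\|^2<\eps^{1+\eta}\ \mbox{ or }\ \textstyle\sum_{h>r}\|\lambda_h\|^2>\eps^{1-\eta}; &
\mbox{(ii)}&\quad \|\lambda_h\|^2<\eps^\eta;\\
\mbox{(ii.a)}&\quad \ell_{r+1}(\Lambda)>\eps^{1-\eta}; &
\mbox{(ii.b)}&\quad \ell_{\min(k,p)}(\Lambda)<\eps^\eta .
\end{align*}

\emph{Step 3: mass of the tube given the scales.} Let $\kappa'=\min(\beta,d)$ and $\delta>0$. Take $K=k$ if $k$ is finite, and any $K\geq p+d^2/\delta$ otherwise. Put
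\[
t=\prod_{l\leq K}\min(1,\vartheta_l)\leq\min(1,\theta_1,\ldots,\theta_K).
\]
By (A2), $\E(t^{-a})<\infty$ for $a<\alpha$. We claim that
\begin{equation}
\pr(\Lambda\in\Tu_\eps\mid\theta)\leq C\eps^{-\delta}\min(1,\eps/t)^{\kappa'}.
\label{conditional}
\end{equation}
Let $X$ hold the first $K$ columns. Whenever $t\geq\eps^2$, Lemma \ref{tools}(a)--(b) shows that $\ell_{\bar k}(X)\leq\eps^{2d+4}$ has conditional probability $O(\eps^{d+1})$. The rest of the tube is covered by $O\{\log^p(1/\eps)\}$ profiles $b$ consisting of powers of two. This decomposition is used each time Lemma \ref{tube} is applied below. For finite $k$ and $t\geq\eps$, Lemma \ref{tools}(a) and \eqref{levels} now give \eqref{conditional}. For $t<\eps$ the claim is trivial.

For $k=\infty$ and $t\geq\eps$, let $X'$ hold any $K-1$ of the first $K$ columns. Condition on all other columns, and let $L'$ be their contribution to $\Lambda\Lambda^\T$. Consider $X'\mapsto w\{\off(X'X'^\T+L')\}$ on a cube of side $t^{1/2}$, rescaled to a unit cube. Its gradient in direction $\xi$ is $2t^{1/2}A_\xi X'$. Where $\ell_p(X')\geq tx^2$, all $d$ singular values of the differential exceed $ctx$. Lemma \ref{tools} bounds the conditional probability of the tube by $C\{\eps/(tx)\}^d+Cx^{K-p}$. The choice $x=(\eps/t)^{\delta/d}$ proves \eqref{conditional}, even conditionally on any one column.

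Taking expectations gives $\pr(\Lambda\in\Tu_\eps)\leq C\eps^{a-\delta}$ whenever $a<\alpha$ and $a\leq\kappa'$. This proves \eqref{evidence}.

\emph{Step 4: the case $\alpha>\kappa'=\kappa$.} Fix $a\in(\kappa,\alpha)$. Let $\zeta=\eta/(2pk)$ for finite $k$, and $\zeta=\eta/2$ otherwise. Choose $\delta<\min\{\eta/4,\zeta(a-\kappa)\}$. By \eqref{conditional},
\[
\pr(\Lambda\in\Tu_\eps,\ t<\eps^\zeta)\leq C\eps^{\kappa-\delta+\zeta(a-\kappa)}\E(t^{-a}).
\]
So $t<\eps^\zeta$ is negligible, and we assume $t\geq\eps^\zeta\geq\eps^{\eta/2}$.

Let $k$ be finite. On event (ii.a), $r(u)>r$ for $\eps<u<\eps^{1-\eta}$. On event (ii.b), $r(u)<\bar k$ for $2\eps^\eta<u<\eps^{\eta/2}$. In each case \eqref{gap} improves \eqref{levels} by a factor $O(\eps^{\eta/4})$. As $\E(t^{-\kappa})<\infty$, these events are negligible.

For event (ii), the conditional density of $\Lambda$ is at most $Ct^{-pk/2}\leq C\eps^{-\eta/4}$. The volume estimates of Step 3 with $t=1$ give $\vol(\Tu_\eps)\leq C\eps^{\kappa-\delta}$. The tube is invariant under $X\mapsto XW$ for orthogonal $W$. It is also bounded away from zero, because $p>r$ nonzero vectors in $\Re^r$ cannot be pairwise orthogonal. Averaging over $W$ shows that event (ii) occupies a fraction $O(\eps^{\eta/2})$ of its volume. The resulting probability is $O(\eps^{\kappa-\delta+\eta/4})$.

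Let $k=\infty$, and take $K\geq h$ large. Event (ii) has conditional probability $O(\eps^{\eta/4})$ given $\theta$, and \eqref{conditional} holds given $\lambda_h$. Event (ii.b) implies $\ell_p(X)<\eps^\eta$. By Lemma \ref{tools}(a)--(b) this has conditional probability $O(\eps^{\eta(K-p+1)/4})$, which is $O(\eps^{d+1})$ for large $K$. Both events are negligible.

\emph{Step 5: the case $\kappa=\alpha<\kappa'$.} Let $\zeta>0$ be small in terms of $\eta$, $\alpha$ and $s$ only, and put $\chi=2\alpha\zeta/s$. Choose $\delta<\zeta(\kappa'-\alpha)/2$, then $K$ as in Step 3, and then $a<\alpha$ close enough to $\alpha$. With $z_h=(z_{1h},\ldots,z_{ph})^\T$, define
\[
R=\prod_{l\leq K}\max(1,\vartheta_l)\,\Big\{\sum_{h\leq K}\|z_h\|^2+\sum_{h>K}\frac{\theta_h}{\theta_K}\|z_h\|^2\Big\}.
\]
Independence, (A2) and (A3) give $\E(t^{-a}R^s)<\infty$. Moreover
\begin{equation}
\sum_{h>K}\|\lambda_h\|^2\leq tR,\qquad \sum_{l\geq h}\|\lambda_l\|^2\leq\theta_hR\quad(h\leq K).
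\label{tails}
\end{equation}
The Markov inequality and \eqref{conditional} yield
\begin{gather*}
\pr(t<\eps^{1+\zeta})\leq C\eps^{a(1+\zeta)},\qquad
\pr(\Lambda\in\Tu_\eps,\ t>\eps^{1-\zeta})\leq C\eps^{a-\delta+\zeta(\kappa'-a)},\\
\pr(t\leq\eps^{1-\zeta},\ R>\eps^{-\chi})\leq C\eps^{a(1-\zeta)+2\alpha\zeta}.
\end{gather*}
All three exponents exceed $\alpha$. We may therefore assume $\eps^{1+\zeta}\leq t\leq\eps^{1-\zeta}$, an event of probability $O(\eps^{\alpha-2\alpha\zeta})$. For such $\theta$, we show that the intersection of event (i) with $\{\Lambda\in\Tu_\eps,\ R\leq\eps^{-\chi}\}$ has conditional probability $O(\eps^{\eta/5})$. This suffices once $2\alpha\zeta<\eta/5$.

First, $\|\lambda_{r+1}\|^2<\eps^{1+\eta}$ has conditional probability $O(\eps^{(\eta-\zeta)/2})$. Next, by \eqref{tails} the matrix $X$ of the first $K$ columns lies in $\Tu_{\eps'}$ with $\eps'=2\eps^{1-\zeta-\chi}$. Suppose $\ell_{r+1}(X)>\eps^{1-\eta/2}$. Apply Lemma \ref{tube} with $\eps'$ and keep only the factor $i=r+1$, for which $\rho_{r+1}^2=t$ and $d_q-d_{q-1}\geq1$. The conditional probability is at most
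\[
C\log^p(1/\eps)\frac{\eps'}{(t\eps^{1-\eta/2})^{1/2}}+C\eps^{d+1}\leq C\log^p(1/\eps)\,\eps^{\eta/4-3\zeta/2-\chi}.
\]
Finally, suppose $\ell_{r+1}(X)\leq\eps^{1-\eta/2}$ and $\sum_{h>r}\|\lambda_h\|^2>\eps^{1-\eta}$. By \eqref{tails} this requires $\theta_h\geq\eps^{1-\eta+\chi}$ for all $h\leq r+1$. The smallest squared singular value of the first $r+1$ columns is at most $\eps^{1-\eta/2}$. By Lemma \ref{tools}(a)--(b) this has conditional probability $O(\eps^{\eta/4-\chi/2})$. For small $\zeta$ all three bounds are $O(\eps^{\eta/5})$. \qed
\end{pot}

\section{Consequences for prior specification}
\label{sec4}
The multiplicative gamma process always falls under part (ii) of Theorem \ref{main}. For this prior, the redundant columns do not shrink even slowly.

\begin{prop}
\label{mgp}
In the setting of Theorem \ref{main}, consider the multiplicative gamma process with any hyperparameters and any $k>r$. For every sequence $x_n\to0$, $\sum_{h>r}\|\lambda_h\|^2\geq x_n$ a posteriori. If $\beta<d$, the posterior law of $\Lambda$ converges weakly in probability to the law of $(\Lambda^0,0)W$, where the orthogonal $k\times k$ matrix $W$ has a positive continuous density with respect to Haar measure.
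\end{prop}

\begin{pf}
For $k=\infty$, use Proposition \ref{bvm} and $\sum_{h>r}\|\lambda_h\|^2\geq\ell_p(\Lambda)$. For finite $k$, the prior density $\pi$ of $\Lambda$ is positive and continuous, by the domination used in the proof of Proposition \ref{bvm}. The likelihood is invariant under rotations. Hence every bounded function $F$ of $\Lambda$ has the same posterior mean as
\[
\bar F(\Lambda)=\int F(\Lambda W)\pi(\Lambda W)\,{\rm d}W\Big/\int\pi(\Lambda W)\,{\rm d}W .
\]
A posteriori $\|\Lambda\|$ is bounded above and away from zero, since $\Omega\to\Omega^0$ and $\off(\Omega^0)\neq0$. If $F$ is the indicator of $\|\lambda_k\|^2<x_n$, then $\bar F=O(x_n^{1/2})$ on this set, which proves the first claim. If $F$ is continuous, then $\bar F$ is a continuous function of $\Lambda\Lambda^\T$, and Theorem \ref{main}(ii.a) proves the second. \qed
\end{pf}

The remedy is to give the increments polynomial mass near zero. The gamma--gamma hierarchy used for regression coefficients by \citet{arm} does this and preserves conjugacy. Keep the multiplicative gamma process, but for $l\geq2$ let
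\begin{equation}
\vartheta_l^{-1}\mid\gamma_l\sim\mbox{Ga}(a_2,\gamma_l),\qquad \gamma_l\sim\mbox{Ga}(a_0,1),
\label{repair}
\end{equation}
independently over $l$. In the Gibbs sampler of \citet{bha}, the prior rate $1$ in the update of $\vartheta_l^{-1}$ becomes $\gamma_l$. The only new step draws $\gamma_l$ from $\mbox{Ga}(a_0+a_2,1+\vartheta_l^{-1})$.

\begin{prop}
\label{fix}
Under \eqref{repair} with $0<a_0<\min(1,a_2)$, part {\normalfont (i)} of Theorem \ref{main} applies for all $p$, $r$ and $k$ allowed there. In particular, $\{h:\|\lambda_h\|^2>n^{-1/4}\}=\{1,\ldots,r\}$ a posteriori.
\end{prop}

\begin{pf}
The density of $\vartheta_2$ is proportional to $x^{a_0-1}(1+x)^{-a_0-a_2}$, so $\alpha=a_0$. Since $\E(\log\vartheta_2)=\psi(a_0)-\psi(a_2)<0$, condition (A3) holds for small $s$. Also $d\geq1$ and $\beta\geq3/2$, so $\alpha<\min(\beta,d)$. By part (i), $\sum_{h\leq r}\lambda_h\lambda_h^\T$ converges to a matrix of rank $r$. The first $r$ columns are thus bounded away from zero, and the others fall below the threshold. \qed
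\end{pf}

Table \ref{phases} evaluates Theorem \ref{main} for $p=10$ and $r=2$, the first simulation scenario of \citet{dur}. By \eqref{evidence}, $m+\kappa$ acts as an effective number of parameters: the cumulative logarithmic prediction loss exceeds that of the true law by about $\{(m+\kappa)/2\}\log n$. At the truncation $k=10$ of that study, the multiplicative gamma process pays for all $55$ entries of the covariance matrix, whatever $a_1$ and $a_2$ are. Prior \eqref{repair} with $a_0=1/2$ pays for $29.5$, against $29$ when $r$ is known.

\begin{table}[t]
\begin{center}
\begin{tabular}{cclll}
$k$ & $\beta$ & $\alpha=1/2$ & $\alpha=10$ & $\alpha=\infty$ (gamma process)\\
\hline
$3$ & $4$ & deletion, $29.5$ & merging, $33$ & merging, $33$\\
$5$ & $12$ & deletion, $29.5$ & deletion, $39$ & merging, $41$\\
$8$ & $24$ & deletion, $29.5$ & deletion, $39$ & merging, $53$\\
$10$ & $32$ & deletion, $29.5$ & deletion, $39$ & saturation, $55$\\
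$\infty$ & $\infty$ & deletion, $29.5$ & deletion, $39$ & saturation, $55$\\
\hline
\end{tabular}
\caption{Limiting regime and value of $m+\kappa$ given by Theorem \ref{main} for $p=10$ and $r=2$, where $m=29$ and $d=26$.}
\label{phases}
\end{center}
\end{table}

\section{Discussion}
Stochastic ordering of the column variances, the property examined by \citet{dur}, is neither sufficient nor necessary for recovering the dimension. With $\mbox{Beta}(\alpha,1)$ increments the variances decrease almost surely, yet for $\alpha>d$ no column shrinks at a polynomial rate. Conversely, take \eqref{repair} with finite $k$ and $a_2<a_0<1$. Then $\E(\log\theta_h)$ increases with $h$, and the redundant columns are nevertheless deleted. What matters is the prior probability of one abrupt drop.

The results have limits. At the boundary $\alpha=\min(\beta,d)$, Theorem \ref{main} gives only the marginal likelihood, and for $\beta=d<\alpha$ it does not decide between merging and saturation. It excludes a null set of loadings, which may contain sparse ones, whereas Proposition \ref{bvm} holds for every true covariance matrix. All statements concern fixed $p$. They do not bound the sample size at which a regime becomes visible, and for saturation this may be very large. Finding the threshold when $p$ grows with $n$ requires estimates that are uniform in the dimension.

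\end{document}
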